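\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OB}{\mathcal{O}_B}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\title{Stable Multivariate Polynomial Approximation on Markov Domains\\ via Self-Correcting Arnoldi Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vandermonde with Arnoldi (V+A) is designed to remove the exponential ill-conditioning from polynomial least-squares approximation. We ask when this can be achieved for total degree $n$ in $d\ge2$ variables, in the standard model of floating-point arithmetic with unit roundoff $u$. We first show that the multivariate V+A evaluation recurrence can amplify a single rounding error exponentially in $n$. This holds, whatever the sample points, on every convex body whose width along the first axis exceeds its longest chord parallel to that axis. We then give two algorithms that construct a well-conditioned basis and evaluate the least-squares approximant throughout the domain, with error at most $(M\kappa\nu)^c u$ relative to the size of the data, provided $u\le(M\kappa\nu)^{-c}$. Here $M$ is the number of samples, $\kappa$ is the Markov factor of the domain, $\nu$ is the norming constant of the samples, and $c$ depends at most on $d$. The first algorithm applies to convex bodies and has, for fixed $d$, the same order of cost as V+A. The second applies to every compact set for which $\kappa$ and $\nu$ are finite, at a higher but polynomial cost. Finally, for compact sets in $[\frac12,1]^d$ with finite $\kappa$, we prove that the best polynomial evaluation schemes lose a number of bits of order exactly $\log\kappa$. For such schemes and sets, $\OO(\log n)$ bits of precision therefore suffice if and only if the set satisfies a Markov inequality.
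\end{abstract}

\section{Introduction and Overview of the Paper}

Fitting a polynomial of high degree to samples from an irregular domain $\Omega\subset\R^d$ requires a basis adapted to $\Omega$. The monomials, and even the orthogonal polynomials of a bounding box, are typically exponentially ill-conditioned there. Vandermonde with Arnoldi (V+A) \cite{BNT}, extended to several variables in \cite{Austin,Hokanson}, generates an adapted basis from the sample points alone. Zhu and Nakatsukasa \cite{ZN} studied this method on irregular domains. Using Markov's inequality, they showed that on finite unions of convex bodies $\OO(N^2)$ equispaced points give a near-best approximation from a space of dimension $N$.

As they point out, such estimates hold for any basis in exact arithmetic. The reason for using V+A is its behaviour in finite precision, which \cite{ZN} supports by experiments and by the near-orthogonality of the computed matrix $Q$. However, orthogonality does not show that the columns of $Q$ are close to the values of polynomials, or that the stored recurrence can be evaluated accurately. This leaves a basic question. \emph{On which domains can the least-squares approximant of degree $n$ be computed with rounding errors amplified only by a power of $n$, and by what algorithm?} We address it for total degree spaces in $d\ge2$ variables, in the standard model of floating-point arithmetic with unit roundoff $u$.

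Our first result is that multivariate V+A is not such an algorithm. Let $\Omega$ be a convex body with width $w$ along the first axis, and let $w_0$ be the length of its longest chord parallel to that axis. For every sample set, one rounding error can change the computed value of a polynomial of norm one by $u(w/w_0)^n$ (Theorem~\ref{thm:unstable}). On a tilted ellipse with axis ratio four, this exceeds $1$ in double precision at degree $49$.

The main contribution is a pair of algorithms for which the amplification is provably polynomial. Let $\kappa$ be the Markov factor of $\Omega\subset[-1,1]^d$ in degree $n$, let $\nu$ be the norming constant of the $M$ sample points, both defined in \eqref{eq:constants}, and put $B=M\kappa\nu$. If $u\le B^{-c}$, then the computed value $\widetilde p(x)$ of the least-squares approximant $\LL(f)$ satisfies
\begin{equation}\label{eq:main}
 |\widetilde p(x)-\LL(f)(x)|\le B^c\,u\,\|f\|_\Omega\qquad\text{for every }x\in\Omega .
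\end{equation}
This includes the errors made in constructing the basis, in fitting, and in evaluating. On convex bodies we obtain \eqref{eq:main} with an absolute constant $c$ in $\OO(d^2MN^2)$ operations, which for fixed $d$ is the cost of V+A (Theorem~\ref{thm:convex}). On an arbitrary compact set with $B<\infty$ we obtain it with $c=c(d)$ in $\OO(MN^3+nN^6)$ operations (Theorem~\ref{thm:general}). No convexity, connectedness or boundary regularity is needed there. For the domains and equispaced meshes of \cite{ZN}, $B$ is bounded by a power of $n$, so only $\OO(\log n)$ bits are lost.

The dependence on $\kappa$ cannot be removed. For $\Omega\subset[\frac12,1]^d$ and small $u$, the best amplification factor attainable by a polynomial evaluation scheme lies between $\frac12\sqrt\kappa$ and $\kappa^c$ (Theorem~\ref{thm:optimal}). Thus the Markov condition, which controls the number of samples in \cite{ZN}, is also the exact condition for polynomial amplification of rounding errors.

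Both algorithms rest on the same principle. Suppose each new degree is computed from the previous ones with only a polynomial loss of accuracy. This is not enough, because the losses multiply from degree to degree. We therefore treat the result of each orthogonalization as provisional. We fit to it a recurrence that is insensitive to earlier errors, \emph{define} the new basis polynomials by the stored coefficients of this recurrence, and recompute their values. On convex bodies the recurrence comes from Euler's identity for homogeneous polynomials. On general sets it is a quadratic formula that is stationary with respect to the earlier values, and its coefficients are bounded by means of Skoda's division theorem.

The results are theoretical. We have not optimized the exponent $c$, and we report no numerical experiments.

Section~\ref{sec:VA} fixes the setting and proves the instability of V+A. Sections~\ref{sec:convex} and~\ref{sec:general} treat convex and general domains. Section~\ref{sec:optimal} derives the approximation error and the lower bound on the precision.

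\subsection{Related Work}

A forward error analysis of univariate V+A is given in \cite{ZSL}. In one variable the effect of a local error on a recurrence is described by a divided difference, a device familiar from the analysis of Clenshaw's algorithm. In several variables the divided difference is not unique, and different recurrences select different ones.

Multivariate orthogonal polynomials satisfy block three-term recurrences \cite{DX}. Liu and Narayan \cite{LN} compute these by a Stieltjes procedure that uses all $d$ coordinate multiplications, and they demonstrate its accuracy experimentally. Our provisional step (Algorithm~\ref{alg:step}) is of this kind. Derivatives are propagated along with values in confluent V+A \cite{NZZ,ZZYW}, where they serve to fit derivative data; we use them to stabilize the values.

Other approaches orthogonalize a fixed basis by QR factorization \cite{AC,Migliorati}, or regularize an ill-conditioned basis of a bounding box \cite{AH}. The latter gives error bounds in terms of polynomials with moderate coefficients in that basis, whereas \eqref{eq:main} covers all polynomials of degree $n$. The survey \cite{DDHK} studies, in the same arithmetic model, which fixed polynomials can be evaluated with high relative accuracy. Our concern is the growth of the absolute error with the degree. We know of no earlier bound of the form \eqref{eq:main} for general convex bodies in two or more variables.

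Decompositions $p(x)-p(y)=\sum_r(x_r-y_r)b_r(x,y)$ go back to Hefer. Integration along segments, used in Lemma~\ref{lem:inverse}, is Leibenzon's method for the related Gleason problem \cite[Sec.~6.6]{Rudin}. The division theorem is due to Skoda \cite{Skoda}, and the weight we use in it is a finite-degree version of Siciak's extremal function.

\section{Multivariate V+A in Floating-Point Arithmetic}\label{sec:VA}

\subsection{Setting}

Let $d\ge2$ and $n\ge1$. We write $\PP_k$ for the real polynomials of total degree at most $k$ in $y=(y_1,\dots,y_d)$, and set $N_k=\dim\PP_k$ and $N=N_n$. Let $\Omega\subset[-1,1]^d$ be compact and let $X\subset\Omega$ consist of $M$ points. Put
\[
 \|f\|_\Omega=\sup_\Omega|f|,\qquad \langle f,g\rangle_M=\frac1M\sum_{x\in X}f(x)g(x),\qquad \|f\|_M^2=\langle f,f\rangle_M .
\]
The \emph{Markov factor} $\kappa=\kappa_n(\Omega)$ and the \emph{norming constant} $\nu$ are the smallest numbers such that
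\begin{equation}\label{eq:constants}
 \|\partial_rp\|_\Omega\le\kappa\|p\|_\Omega,\qquad \|p\|_\Omega\le\nu\|p\|_M\qquad(p\in\PP_n,\ 1\le r\le d).
\end{equation}
We assume that both are finite and set $B=M\kappa\nu$. A polynomial in $\PP_n$ that vanishes on $X$ then vanishes on $\Omega$ with all its derivatives, so it is zero. Hence $M\ge N$, and since $\kappa,\nu\ge1$ we have $n,d<N\le B$. The approximant $\LL(f)$ is the minimizer of $\|f-p\|_M$ over $p\in\PP_n$.

A \emph{graded basis} of $\PP_k$ is a row vector $\Phi=(\phi_1,\dots,\phi_{N_k})$ with $\phi_1=1$ whose first $N_j$ entries span $\PP_j$ for each $j\le k$. Its entries of degree exactly $j$ form the block $\Phi_{[j]}$, and those of lower degree form $\Phi_{<j}$. The $M\times N_k$ matrix of its values is $\Phi(X)$, and its Gram matrix is $G=\Phi(X)^T\Phi(X)/M$. Unmarked norms are Euclidean or spectral, and $e_j$ is the $j$th unit vector. We call $\Phi$ \emph{well conditioned} if $\|G-I\|\le\frac12$. In that case
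\begin{equation}\label{eq:equiv}
 \|a\|\le\sqrt2\,\|\Phi a\|_M,\qquad \|\Phi a\|_\Omega\le\sqrt2\,\nu\|a\|,\qquad \|\Phi(x)\|\le\sqrt2\,\nu\quad(x\in\Omega).
\end{equation}

\begin{remark}\textbf{(Arithmetic Model)}
Each arithmetic operation and square root has an arbitrary relative error of size at most $u$. Coordinates and function values are read with a relative error of size at most $u$. There is no overflow or underflow.

We use the backward stability of triangular substitution \cite[Thm.~8.5]{Higham}, of least-squares solution by Householder QR \cite[Thm.~20.3]{Higham}, denoted by a backslash, and of the SVD \cite[Sec.~8.6]{GVL}. In each case the relative backward error is $u$ times a polynomial in the dimensions. An SVD of an $a\times b$ matrix is counted, as usual, as $\OO(ab^2)$ operations.
\end{remark}

\begin{remark}\textbf{(Error Notation)}\label{rem:notation}
We write $\OB(\epsilon)$ for a quantity of norm at most $B^c\epsilon$, and say that $u$ is \emph{small} if $u\le B^{-c}$. The exponent $c$ may change from line to line. It is absolute in Section~\ref{sec:convex} and depends only on $d$ afterwards. \emph{It never depends on the degree that an algorithm has reached.}

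All matrix dimensions are $\OB(1)$, so the choice of matrix norm is immaterial. By \eqref{eq:constants}, a polynomial in $\PP_n$ that is $\OB(\epsilon)$ on $X$ is $\OB(\epsilon)$ on $\Omega$, and so is its gradient.

Backward stability and the perturbation theory of least squares \cite[Thm.~20.1]{Higham} give the following fact. Suppose $F$ has full column rank, $F$, $F^\dagger$ and $b$ are $\OB(1)$, and $F$ and $b$ are known with error $\OB(u)$. Then, for small $u$,
\begin{equation}\label{eq:LS}
 \text{the computed } F\backslash b\ \text{ equals }\ F^\dagger b+\OB(u).
\end{equation}
\end{remark}

\subsection{Exponential Instability}

We recall the recurrence of \cite{Hokanson,ZN}. List the multi-indices $\alpha^{(1)}=0,\dots,\alpha^{(N)}$ in a graded monomial order in which $y_1,\dots,y_d$ appear in this sequence. For $l\ge2$, let $j(l)$ be the smallest index such that $\alpha^{(l)}=\alpha^{(j(l))}+e_{r(l)}$ for some $r(l)$. V+A stores an upper triangular matrix $H$ with nonzero diagonal. It evaluates the basis at $x$ by
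\begin{equation}\label{eq:VA}
 v_1=1,\qquad H_{ll}v_l=x_{r(l)}v_{j(l)}-\sum_{i<l}H_{il}v_i .
\end{equation}
For any such $H$, exact arithmetic gives $v_l=\phi_l(x)$, where $\phi_l$ is a nonzero multiple of $y^{\alpha^{(l)}}$ plus earlier monomials. The polynomial $\sum a_l\phi_l$ is evaluated as $\sum a_lv_l$.

The coordinate $r(l)$ is the last one in which $\alpha^{(l)}$ is nonzero. Thus $r(l)=1$ exactly when $\alpha^{(l)}=me_1$ for some $m\ge1$. Let $\chi_m$ be the basis polynomial with index $me_1$. Since $y_1^m$ is the first monomial of its degree,
\[
 \chi_m=\gamma_my_1^m+(\text{terms of lower total degree}),\qquad\gamma_m\ne0 .
\]

\begin{lemma}\textbf{(Effect of One Rounding Error)}\label{lem:one}
Let $p=\sum a_l\phi_l$ and $x\in\R^d$. Suppose that $s\mapsto p(s,x_2,\dots,x_d)$ has degree $m\ge1$ and leading coefficient $\lambda$. Run \eqref{eq:VA} exactly, except that the product $x_1v_{j(l)}$ in the step with $\alpha^{(l)}=me_1$ is multiplied by $1+\delta$. Then
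\[
 \sum_i a_iv_i-p(x)=\delta\,\lambda\,x_1\chi_{m-1}(x)/\gamma_{m-1}.
\]
\end{lemma}

\begin{proof}
Define a linear functional $L$ on $\PP_n$ by $L\phi_i=v_i$, and put $g_i=(y_{r(i)}-x_{r(i)})\phi_{j(i)}$. Then $L1=1$, $Lg_i=0$ for $i\ne l$, and $Lg_l=\delta x_1\chi_{m-1}(x)$. The polynomials $1,g_2,\dots,g_N$ have distinct leading monomials, so they form a basis. Writing $p=p(x)+\sum_i b_ig_i$, we get $Lp-p(x)=b_l\,\delta x_1\chi_{m-1}(x)$.

Now restrict this expansion to the line $y=(s,x_2,\dots,x_d)$. Only the terms with $r(i)=1$ survive, and they have the distinct degrees $1,\dots,n$ in $s$. Comparing leading coefficients gives $b_l\gamma_{m-1}=\lambda$.
\end{proof}

\begin{theorem}\textbf{(Instability of Multivariate V+A)}\label{thm:unstable}
Let $\Omega$ be a convex body. Let $w$ be the length of its projection onto the first axis, and $w_0$ the length of its longest chord parallel to that axis. For every $n$ and every stored matrix $H$, there are $p\in\PP_n$ with $\|p\|_\Omega=1$ and $x\in\Omega$ for which a single rounding error of relative size $u$ in \eqref{eq:VA} changes the computed value of $p(x)$ by at least
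\[
 u\,(w/w_0)^n .
\]
\end{theorem}

\begin{proof}
The point $w_0e_1$ lies on the boundary of the convex body $\Omega-\Omega$. A supporting hyperplane there gives a vector $a$ with $a_1=2/w_0$ and $\max_{z\in\Omega-\Omega}a\cdot z=2$. Choose $b$ so that $a\cdot y+b$ maps $\Omega$ onto $[-1,1]$, and let $p=T_n(a\cdot y+b)$, where $T_n$ is the Chebyshev polynomial. On every line parallel to the first axis, $p$ has leading coefficient $\lambda=2^{n-1}(2/w_0)^n$.

Join two points of $\Omega$ with extreme first coordinates by a segment, and parametrize it by $y_1$. On this segment $y_1\chi_{n-1}(y)/\gamma_{n-1}$ is monic of degree $n$, and $y_1$ ranges over an interval of length $w$. By Chebyshev's theorem, its modulus is at least $2(w/4)^n$ at some point $x$ of the segment. Lemma~\ref{lem:one} gives an error of at least $2u\lambda(w/4)^n=u(w/w_0)^n$.
\end{proof}

\begin{example}\textbf{(Tilted Ellipse)}
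For an ellipse with semi-axes $a,b$ inclined at $45^\circ$, we have $w/w_0=(a^2+b^2)/(2ab)$. If $a=4b$ and $u=2^{-53}$, the bound is $2^{-53}(17/8)^n$, which exceeds $1$ for $n\ge49$.
\end{example}

\begin{example}\textbf{(Disc)}
A rotation can make $w=w_0$, but this need not cure the instability. Let $\Omega$ be the unit disc. Suppose that $\langle\cdot,\cdot\rangle_M$ agrees on $\PP_n$ with the normalized area inner product, and that $H$ is exact. Then $\chi_m$ is a multiple of the Chebyshev polynomial $U_m(y_1)$ of the second kind \cite{DX}. Let $n=4m$ with $3\nmid m$, and normalize
\[
 p=\mathrm{const}\cdot y_2^{3m}(1-y_2^2)^{m/2}\,T_m\Big(y_1\big/\sqrt{1-y_2^2}\Big)\in\PP_n
\]
so that $\|p\|_\Omega=1$. The factor $|y_2|^{3m}(1-y_2^2)^{m/2}$ is largest at $y_2=\sqrt3/2$, where $p=T_m(2y_1)$. Since $|U_{m-1}(\frac12)|=1$, Lemma~\ref{lem:one} gives the error $2^{n/4-1}u$ at $x=(\frac12,\frac{\sqrt3}2)$.
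\end{example}

The error in Lemma~\ref{lem:one} is proportional to a leading coefficient. It is therefore consistent with the high accuracy reported in \cite{ZN} for entire functions, whose components of high degree are tiny.

\section{Stable Approximation on Convex Domains}\label{sec:convex}

The argument in this section has three parts.
\begin{enumerate}
\item A well-conditioned basis of $\PP_{k-1}$ can be extended provisionally to $\PP_k$ with a polynomial loss of accuracy (Section~\ref{sec:step}). This holds on every domain and is reused later.
\item On a convex domain, Euler's identity gives a triangular recurrence whose inverse is polynomially bounded (Section~\ref{sec:euler}).
\item Fitting this recurrence and recomputing the values stops the losses from multiplying (Section~\ref{sec:convexproof}).
\end{enumerate}

\subsection{A Block Stieltjes Step}\label{sec:step}

\begin{algorithm}[ht]\small
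\textbf{Input:} computed values $Q$ on $X$ of a graded basis $\Phi$ of $\PP_{k-1}$. Put $t=N_k-N_{k-1}$.\\
\textbf{Step 1:} Form the values $W$ on $X$ of $\omega=(y_1\Phi_{[k-1]},\dots,y_d\Phi_{[k-1]})$.\\
\textbf{Step 2:} Compute $S=Q\backslash W$, $R=W-QS$, and the SVD $R=U\Sigma V^T$.\\
\textbf{Step 3:} Set $Y=\sqrt M\,V_{:,1:t}\,\Sigma_{1:t,1:t}^{-1}$.\\
\textbf{Output:} $S$, $Y$, and the values $RY$ of the provisional block $\Psi:=(\omega-\Phi S)Y$.
\caption{Block Stieltjes Step}\label{alg:step}
\end{algorithm}

The block $\Psi$ is defined with the \emph{computed} matrices $S$ and $Y$. Its entries are therefore exact polynomials in $\PP_k$.

\begin{lemma}\label{lem:step}
Let $1\le k\le n$. Suppose that $\Phi$ is well conditioned, $Q=\Phi(X)+\OB(u)$, and $u$ is small. Then $S$ and $Y$ are $\OB(1)$, the computed values of $\Psi$ have error $\OB(u)$, and the Gram matrix of $(\Phi,\Psi)$ is $\diag(G,I)+\OB(u)$.
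\end{lemma}

\begin{proof}
Let $R_0=(I-\Phi(X)\Phi(X)^\dagger)\,\omega(X)$. Take $p\in\PP_k$ orthogonal to $\PP_{k-1}$ with $\|p\|_M=1$. By \eqref{eq:constants} and \eqref{eq:equiv}, $\partial_rp=\Phi a_r$ with $\|a_r\|\le\sqrt2\kappa\nu$. Euler's identity gives $kp-y\cdot\nabla p\in\PP_{k-1}$. Hence $kp-\omega a\in\PP_{k-1}$, where $a$ collects the entries of $a_1,\dots,a_d$ that belong to $\Phi_{[k-1]}$. Taking the inner product with $p$ yields
\[
 k=\frac1M\,p(X)^TR_0a,\qquad \|a\|\le\sqrt{2d}\,\kappa\nu .
\]
These $p$ fill the unit sphere of a space of dimension $t$, and $\|p(X)\|=\sqrt M$. Therefore
\[
 \sigma_t(R_0)\ge\frac{\sqrt M}{\sqrt{2d}\,\kappa\nu}.
\]

By \eqref{eq:LS}, $S=\Phi(X)^\dagger\omega(X)+\OB(u)$. Thus the computed $R$ and the exact values of $\omega-\Phi S$ both equal $R_0+\OB(u)$. Backward stability of the SVD gives $R_0+\OB(u)=U\Sigma V^T$, where $\Sigma$ is the computed matrix, $U$ and $V$ have orthonormal columns, and $V$ is within $\OB(u)$ of the computed factor. Weyl's inequality shows that $\Sigma_{tt}^{-1}=\OB(1)$. Hence $Y=\OB(1)$ and
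\[
 \Psi(X)=R_0Y+\OB(u)=\sqrt M\,U_{:,1:t}+\OB(u).
\]
The same holds for the computed $RY$. Since $\Phi(X)^TR_0=0$, the claims follow.
\end{proof}

\subsection{The Euler Recurrence}\label{sec:euler}

For each degree $k$ we store matrices $D_1^{[k]},\dots,D_d^{[k]},E^{[k]}$ of size $N_{k-1}\times(N_k-N_{k-1})$. Starting from $\Phi_{[0]}=1$, we \emph{define}
\begin{equation}\label{eq:euler}
 k\,\Phi_{[k]}(x)=\Phi_{<k}(x)\Big(\sum_{r=1}^dx_rD_r^{[k]}-E^{[k]}\Big).
\end{equation}
Whatever numbers are stored, the entries of $\Phi_{[k]}$ are polynomials in $\PP_k$.

Assemble the blocks up to degree $k$ into upper triangular $N_k\times N_k$ matrices $D_r$ and $E$ with zero first column. The $j$th block column of $D_r$ contains $D_r^{[j]}$ above a zero diagonal block. That of $E$ contains $E^{[j]}$ above the diagonal block $jI$. Put
\[
 A(x)=e_1e_1^T+E-\sum_rx_rD_r .
\]
Then \eqref{eq:euler} and its derivatives are forward substitution in the triangular systems
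\begin{equation}\label{eq:tri}
 \Phi(x)A(x)=e_1^T,\qquad \partial_s\Phi(x)\,A(x)=\Phi(x)D_s .
\end{equation}

\begin{algorithm}[ht]\small
\textbf{Input:} $X$ and $n$. Start with $\Phi=(1)$, its values $Q$, and its zero gradient.\\
\textbf{For} $k=1,\dots,n$, carry out Steps 1--3.\\
\textbf{Step 1:} Apply Algorithm~\ref{alg:step}. Compute the values on $X$ of $\partial_r\Psi=(\partial_r\omega-\partial_r\Phi\,S)Y$ for each $r$, using the product rule for $\partial_r\omega$.\\
\textbf{Step 2:} Store $D_r^{[k]}=Q\backslash(\partial_r\Psi)(X)$ and $E^{[k]}=Q\backslash(y\cdot\nabla\Psi-k\Psi)(X)$.\\
\textbf{Step 3:} Discard $\Psi$. Compute the values and gradients of $\Phi_{[k]}$ on $X$ by continuing the substitutions \eqref{eq:tri}. Append $\Phi_{[k]}$ to $\Phi$ and its values to $Q$.\\
\textbf{Output:} $Q$, $D_1,\dots,D_d$ and $E$.
\caption{Euler--Arnoldi for Convex Domains}\label{alg:euler}
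\end{algorithm}

If $\Phi$ is a graded basis, define the exact differentiation matrices by $\partial_r\Phi=\Phi D_r^\star$ and $y\cdot\nabla\Phi=\Phi E^\star$. They have the same pattern and the same diagonal blocks as $D_r$ and $E$. Let $A^\star(x)=e_1e_1^T+E^\star-\sum_rx_rD_r^\star$.

\begin{lemma}\textbf{(Bound on the Inverse)}\label{lem:inverse}
Let $\Omega$ be convex and let $\Phi$ be a well-conditioned graded basis of $\PP_k$, $k\le n$. Then
\[
 \|A^\star(x)^{-1}\|\le\Gamma:=\nu(6+8\log n)\qquad(x\in\Omega).
\]
\end{lemma}

\begin{proof}
The matrix $A^\star(x)$ is triangular with nonzero diagonal. Let $A^\star(x)b=a$, and put $p=\Phi a$ and $q=\Phi b$. Then
\[
 b_1+(y-x)\cdot\nabla q(y)=p(y).
\]
Setting $y=x$ gives $b_1=p(x)$. Integrating along a segment gives
\[
 q(y)-q(x)=\int_0^1\frac{p(x+s(y-x))-p(x)}{s}\,ds .
\]
For $y\in\Omega$ the segment lies in $\Omega$. By the univariate Markov inequality, the numerator is at most $\min\{2n^2s,2\}\|p\|_\Omega$ in modulus. Hence $\|q-q(x)\|_\Omega\le(2+4\log n)\|p\|_\Omega$.

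The coefficient vector of $q-q(x)$ agrees with $b$ except in the first entry. So \eqref{eq:equiv} yields $\|b\|\le(1+\sqrt2(2+4\log n))\|p\|_\Omega\le\Gamma\|a\|$.
\end{proof}

We say that the stored data have property $(\mathrm E_k)$ if \eqref{eq:euler} defines a well-conditioned graded basis of $\PP_k$ and
\[
 \|E-E^\star\|+\sum_r\|D_r-D_r^\star\|\le\frac1{4\Gamma}.
\]
These thresholds do not involve $u$ or $k$.

\begin{lemma}\textbf{(Evaluation)}\label{lem:evalconvex}
If $\Omega$ is convex, $(\mathrm E_k)$ holds and $u$ is small, then forward substitution in \eqref{eq:tri} computes $\Phi(x)$ and $\partial_s\Phi(x)$ with error $\OB(u)$ at every $x\in\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:constants} and \eqref{eq:equiv}, $\|D_r^\star\|\le2\kappa\nu$ and $\|E^\star\|\le2d\kappa\nu$. So $D_r$ and $E$ are $\OB(1)$. The errors in reading $x$, forming $A(x)$ and substituting combine to give a computed row $v$ with
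\[
 v\,(A(x)+\Delta)=e_1^T,\qquad \Delta=\OB(u).
\]
For small $u$ we have $\|A(x)+\Delta-A^\star(x)\|\le1/(2\Gamma)$. Lemma~\ref{lem:inverse} then gives $\|(A(x)+\Delta)^{-1}\|\le2\Gamma$, and so
\[
 v-\Phi(x)=-\Phi(x)\Delta\,(A(x)+\Delta)^{-1}=\OB(u).
\]
The systems for the derivatives have the same matrix, and their right-hand sides are now known with error $\OB(u)$. The same argument applies to them.
\end{proof}

\subsection{Error Analysis}\label{sec:convexproof}

\begin{theorem}\textbf{(Stability on Convex Domains)}\label{thm:convex}
There is an absolute constant $c$ with the following property. Let $\Omega\subset[-1,1]^d$ be a convex body, let $B<\infty$, and let $u\le B^{-c}$. Then Algorithm~\ref{alg:euler} runs to completion in floating-point arithmetic, and:
\begin{enumerate}
\item its stored coefficients define a well-conditioned graded basis $\Phi$ of $\PP_n$ with $\|G-I\|\le B^cu$;
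\item at every $x\in\Omega$, the recurrence \eqref{eq:euler} computes $\Phi(x)$ with error at most $B^cu$.
\end{enumerate}
The construction takes $\OO(d^2MN^2)$ operations, and evaluation takes $\OO(dN^2)$ operations per point.
\end{theorem}

\begin{proof}
We prove $(\mathrm E_k)$ by induction. Property $(\mathrm E_0)$ is trivial. Assume $(\mathrm E_j)$ for all $j<k$, and write $\Phi=\Phi_{<k}$.

Because of Step~3, the available values and gradients on $X$ are outputs of the substitutions \eqref{eq:tri}. By Lemma~\ref{lem:evalconvex} they have error $\OB(u)$, so Lemma~\ref{lem:step} applies. As $S$ and $Y$ are $\OB(1)$, the values of $\partial_r\Psi$ are also computed with error $\OB(u)$. The entries of $\partial_r\Psi$ and of $y\cdot\nabla\Psi-k\Psi$ lie exactly in $\PP_{k-1}$. Hence \eqref{eq:LS} gives
\begin{equation}\label{eq:fit}
 \Phi D_r^{[k]}=\partial_r\Psi+\OB(u),\qquad \Phi E^{[k]}=y\cdot\nabla\Psi-k\Psi+\OB(u).
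\end{equation}
Substitute these into \eqref{eq:euler}. The terms $y\cdot\nabla\Psi$ cancel, leaving
\begin{equation}\label{eq:close}
 \Phi_{[k]}=\Psi+\OB(u).
\end{equation}
Both blocks consist of polynomials in $\PP_k$, so their gradients also differ by $\OB(u)$.

By \eqref{eq:close} and Lemma~\ref{lem:step}, the new block row and column of $G-I$ are $\OB(u)$. This bound was derived from $(\mathrm E_{k-1})$ alone, so the same bound, with the same exponent, held at each earlier degree. Old entries of $G$ do not change. Summing over at most $n$ degrees gives $\|G-I\|=\OB(u)$. For small $u$ the extended family is therefore a well-conditioned graded basis of $\PP_k$.

Next, \eqref{eq:close} allows us to replace $\Psi$ by $\Phi_{[k]}$ in \eqref{eq:fit}. By \eqref{eq:equiv}, the new block columns of $D_r-D_r^\star$ and $E-E^\star$ are $\OB(u)$. The old block columns are only extended by zeros. Summing over the degrees as before, we find that $\|E-E^\star\|+\sum_r\|D_r-D_r^\star\|=\OB(u)$, with an exponent independent of $k$. One smallness condition on $u$ thus gives $(\mathrm E_k)$ for all $k\le n$. Lemma~\ref{lem:evalconvex} gives the second assertion.

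Columns of $Q$ are never altered, so its Householder factorization can be extended block by block. Degree $k$ then costs $\OO(d^2MN(N_k-N_{k-1}))$ operations. Summing over $k$ gives the stated total. Evaluation consists of forming $A(x)$ and one triangular solve.
\end{proof}

\section{Stable Approximation on General Domains}\label{sec:general}

Lemma~\ref{lem:inverse} integrates along segments, so it gives nothing for an annulus or a disconnected domain. We replace it in three steps. First we show that the Markov factor alone controls a suitable divided difference. From this we build a recurrence whose sensitivity to earlier values vanishes to first order. We then show that its coefficients can be computed in working precision. Throughout, $K_d$ denotes a constant depending only on $d$.

\subsection{Division with a Markov Bound}

We use Skoda's theorem \cite[Th\'eor\`eme~1]{Skoda} in the following form. Let $\varphi$ be plurisubharmonic on $\C^m$, let $f,g_1,\dots,g_d$ be entire, and let $q=\min\{m,d-1\}$ and $\alpha>1$. If
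\[
 J=\int_{\C^m}|f|^2\,|g|^{-2\alpha q-2}e^{-\varphi}<\infty,
\]
then $f=\sum_rg_rb_r$ with entire functions $b_r$ satisfying
\begin{equation}\label{eq:skoda}
 \int_{\C^m}|b|^2\,|g|^{-2\alpha q}e^{-\varphi}\le\frac{\alpha}{\alpha-1}\,J .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and the integrals are with respect to Lebesgue measure.

\begin{lemma}\textbf{(Bounded Divided Differences)}\label{lem:hefer}
Let $1\le k\le n$ and $p\in\PP_k$. There are real polynomials $b_r(x,y)$ of total degree at most $k-1$ in $(x,y)$ such that
\[
 p(x)-p(y)=\sum_{r=1}^d(x_r-y_r)\,b_r(x,y),\qquad \|b_r\|_{\Omega\times\Omega}\le K_d\,\kappa^{2d+1}\|p\|_\Omega .
\]
\end{lemma}

\begin{proof}
Assume $\|p\|_\Omega=1$. The Markov inequality in \eqref{eq:constants} extends to complex coefficients, by applying it to $\operatorname{Re}(e^{i\theta}q)$.

\emph{The weight.} For $z\in\C^d$, let $\Lambda(z)$ be the maximum of $|q(z)|$ over complex polynomials $q$ of degree at most $k$ with $\|q\|_\Omega\le1$. This family is compact and contains $1$. Hence $\Lambda\ge1$, the function $\log\Lambda$ is continuous and plurisubharmonic, and $\Lambda(z)=\OO(|z|^k)$ at infinity.

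Put $\langle z\rangle=\max\{1,|z_1|,\dots,|z_d|\}$. For $q$ in the family and a multi-index $\beta$, both $\partial^\beta q$ and $z_r^{|\beta|}\partial^\beta q$ have degree at most $k$ and norm at most $\kappa^{|\beta|}$ on $\Omega$. Therefore $|\partial^\beta q(z)|\le(\kappa/\langle z\rangle)^{|\beta|}\Lambda(z)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
 |q(z+h)-q(z)|\le\big(e^{\kappa\|h\|_1/\langle z\rangle}-1\big)\Lambda(z).
\end{equation}
In particular,
\begin{equation}\label{eq:near}
 \Lambda(z+h)\le e\qquad\text{if }z\in\Omega\text{ and }\|h\|_1\le1/\kappa .
\end{equation}

Write $\zeta=(x,y)\in\C^{2d}$ and $\Lambda_2(\zeta)=\max\{\Lambda(x),\Lambda(y)\}$. We claim that
\begin{equation}\label{eq:diff}
 |p(x)-p(y)|\le K_d\,\kappa\,\frac{|x-y|}{(1+|\zeta|^2)^{1/2}}\,\Lambda_2(\zeta).
\end{equation}
By symmetry assume $\langle x\rangle\ge\langle y\rangle$, and put $s=\kappa\|x-y\|_1/\langle x\rangle$. The left side is at most $2s\Lambda_2$. This follows from \eqref{eq:taylor} if $s\le1$, and from the triangle inequality if $s>1$. Since $1+|\zeta|^2\le(2d+1)\langle x\rangle^2$, the claim follows.

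\emph{Division.} Apply Skoda's theorem on $\C^{2d}$ with
\[
 f=p(x)-p(y),\qquad g=x-y,\qquad \alpha=\frac{2d-1}{2d-2},\qquad e^{-\varphi}=\Lambda_2^{-2}\,(1+|\zeta|^2)^{-d}.
\]
The exponent $2\alpha q$ in that theorem equals $2d-1$. By \eqref{eq:diff},
\[
 J\le K_d\kappa^2\int_{\C^{2d}}|x-y|^{-(2d-1)}(1+|\zeta|^2)^{-d-1}.
\]
The last integral is finite. In polar coordinates its angular part converges because $\{x=y\}$ has real codimension $2d$, and its radial part is $\int_0^\infty\varrho^{2d}(1+\varrho^2)^{-d-1}d\varrho$. Thus \eqref{eq:skoda} gives entire functions $b_r$ with the required identity and
\begin{equation}\label{eq:L2}
 \int_{\C^{2d}}|b|^2\,|x-y|^{-(2d-1)}\,\Lambda_2^{-2}\,(1+|\zeta|^2)^{-d}\le K_d\kappa^2 .
\end{equation}

\emph{Degree.} By \eqref{eq:L2} and the growth of $\Lambda$, we have $\int|b|^2(1+|\zeta|^2)^{-k-2d+1/2}<\infty$. Homogeneous components of different degrees are orthogonal on spheres. A nonzero component of degree $j$ therefore forces $\int_1^\infty\varrho^{2j-2k}d\varrho<\infty$, that is, $j\le k-1$.

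\emph{Size.} Consider the polydisc of radius $1/(d\kappa)$ about a point of $\Omega\times\Omega$. By \eqref{eq:near}, the weight in \eqref{eq:L2} is at least $1/K_d$ there. The sub-mean value inequality gives $|b|^2\le K_d\kappa^{4d+2}$ at the centre. Taking real parts of the coefficients completes the proof.
\end{proof}

\subsection{A Stationary Recurrence}

Let $\Phi$ be a graded basis of $\PP_{k-1}$. We call a tuple $C=(C_0,\dots,C_d)$ of symmetric $N_{k-1}\times N_{k-1}$ matrices \emph{admissible} if
\[
 (C_0)_{ij}=0\ \text{ when }\deg\phi_i+\deg\phi_j>k,\qquad
 (C_r)_{ij}=0\ \text{ when }\deg\phi_i+\deg\phi_j>k-1\quad(r\ge1).
\]
Write $C(x)=C_0+\sum_rx_rC_r$ and $\|C\|^2=\sum_{r=0}^d\|C_r\|_F^2$. For every admissible $C$, the function $\Phi(x)C(x)\Phi(x)^T$ belongs to $\PP_k$.

\begin{lemma}\textbf{(Stationary Representation)}\label{lem:pencil}
Let $\Phi$ be a well-conditioned graded basis of $\PP_{k-1}$, where $1\le k\le n$. For every $p\in\PP_k$ there is an admissible $C$ with
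\begin{equation}\label{eq:pencil}
 \Phi(x)C(x)=p(x)\,e_1^T\quad\text{for all }x,\qquad \|C\|\le K_d\,\kappa^{2d+1}\|p\|_\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Take $b_1,\dots,b_d$ from Lemma~\ref{lem:hefer}. Averaging $b_r(x,y)$ with $b_r(y,x)$ preserves the conclusions of that lemma, so we may assume that each $b_r$ is symmetric. Define
\[
 b_0(x,y)=p(x)-\sum_{r=1}^dx_rb_r(x,y)=p(y)-\sum_{r=1}^dy_rb_r(x,y).
\]
The two expressions show that $b_0$ is symmetric, has total degree at most $k$, and has degree at most $k-1$ in each of $x$ and $y$.

Since $\Phi$ is graded, we can write $b_r(x,y)=\Phi(x)C_r\Phi(y)^T$ for $0\le r\le d$, with $C$ admissible. The products $\phi_i(x)\phi_j(y)$ have Gram matrix $G\otimes G\succeq\frac14I$ on $X\times X$. Hence $\|C_r\|_F\le2\|b_r\|_{\Omega\times\Omega}$, which gives the bound. Finally, $\Phi(x)C(x)\Phi(y)^T=p(x)=p(x)e_1^T\Phi(y)^T$ for all $y$, which gives the identity.
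\end{proof}

To see why \eqref{eq:pencil} is useful, let $v=\Phi(x)+\delta$ be a row of inexact values. The constant polynomial is known exactly, so $\delta_1=0$, and
\[
 v\,C(x)\,v^T=p(x)+2p(x)\delta_1+\delta\,C(x)\,\delta^T=p(x)+\delta\,C(x)\,\delta^T .
\]
As with a Rayleigh quotient, earlier errors enter only to second order. We therefore store an admissible tuple $C^{(l)}$ for each new basis polynomial and \emph{define}
\begin{equation}\label{eq:quad}
 \phi_l(x)=\Phi_{<k}(x)\,C^{(l)}(x)\,\Phi_{<k}(x)^T\qquad(N_{k-1}<l\le N_k).
\end{equation}

In Algorithm~\ref{alg:general}, $X_r$ is the diagonal matrix of the $r$th coordinates of the sample points. The vector $z$ lists the free entries of $C$ on and above the diagonals, so that $\|z\|\le\|C\|\le\sqrt2\|z\|$.

\begin{algorithm}[ht]\small
\textbf{Input:} $X$ and $n$. Fix $\tau\in[\sqrt u,2\sqrt u]$. Start with $\Phi=(1)$ and its values $Q$.\\
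\textbf{For} $k=1,\dots,n$, carry out Steps 1--4.\\
\textbf{Step 1:} Apply Algorithm~\ref{alg:step}, and let $Q'$ be the computed values of $\Psi$.\\
\textbf{Step 2:} Set $H_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]\in\R^{N_k\times N_{k-1}}$ and $H_r=[Q,Q']\backslash(X_rQ)$ for $1\le r\le d$.\\
\textbf{Step 3:} For $N_{k-1}<l\le N_k$, use Householder QR to compute the admissible $C=C^{(l)}$ that minimizes $\big\|\sum_{r=0}^dH_rC_r-e_le_1^T\big\|_F^2+\tau^2\|z\|^2$.\\
\textbf{Step 4:} Discard $\Psi$. Compute the values of the new $\phi_l$ on $X$ from \eqref{eq:quad}. Append these polynomials to $\Phi$ and their values to $Q$.\\
\textbf{Output:} $Q$ and the tuples $C^{(l)}$.
\caption{Stationary Arnoldi for General Domains}\label{alg:general}
\end{algorithm}

\subsection{Error Analysis}

With the constant $K_d\ge1$ of Lemma~\ref{lem:pencil}, put $Z=2K_d\kappa^{2d+1}\nu$. This number is $\OB(1)$. We say that the stored data have property $(\mathrm S_k)$ if \eqref{eq:quad} defines a well-conditioned graded basis of $\PP_k$, and each $\phi_l$ of degree $j\in\{1,\dots,k\}$ satisfies
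\begin{equation}\label{eq:Sk}
 \|C^{(l)}\|\le8Z,\qquad \big\|\Phi_{<j}(x)C^{(l)}(x)-\phi_l(x)e_1^T\big\|\le\frac1{8\sqrt N}\quad(x\in\Omega).
\end{equation}
Again the thresholds do not involve $u$ or $k$.

\begin{lemma}\textbf{(Evaluation)}\label{lem:evalgeneral}
If $(\mathrm S_k)$ holds and $u$ is small, then \eqref{eq:quad} computes $\Phi(x)$ with error $\OB(u)$ at every $x\in\Omega$.
\end{lemma}

\begin{proof}
By the first bound in \eqref{eq:Sk}, there is a number $\xi=\OB(u)$ that bounds the rounding error in evaluating $vC^{(l)}(x)v^T$, for all $l$, all $x\in\Omega$ and all $\|v\|\le3\nu$. This includes the error in reading $x$. We show by induction on the degree that every computed entry has error at most $2\xi$.

Let $\phi_l$ have degree $j$, and let $v=\Phi_{<j}(x)+\delta$ be the computed values of lower degree. Then $\delta_1=0$, and by induction $\|\delta\|\le2\xi\sqrt N$. For small $u$ this gives $\|v\|\le3\nu$. By the symmetry of $C^{(l)}(x)$,
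\[
 vC^{(l)}(x)v^T-\phi_l(x)=2\big(\Phi_{<j}(x)C^{(l)}(x)-\phi_l(x)e_1^T\big)\delta^T+\delta\,C^{(l)}(x)\,\delta^T .
\]
By \eqref{eq:Sk}, the first term is at most $\xi/2$ in modulus. The second is at most $32\sqrt{d+1}\,ZN\xi^2$, which is at most $\xi/2$ for small $u$. Adding the new rounding error gives a total of at most $2\xi$.
\end{proof}

\begin{theorem}\textbf{(Stability on General Domains)}\label{thm:general}
There is a constant $c=c(d)$ with the following property. Let $\Omega\subset[-1,1]^d$ be any compact set, let $B<\infty$, and let $u\le B^{-c}$. Then Algorithm~\ref{alg:general} runs to completion in floating-point arithmetic, and:
\begin{enumerate}
\item its stored coefficients define a well-conditioned graded basis $\Phi$ of $\PP_n$;
\item at every $x\in\Omega$, the recurrence \eqref{eq:quad} computes $\Phi(x)$ with error at most $B^cu$.
\end{enumerate}
For fixed $d$, the construction takes $\OO(MN^3+nN^6)$ operations, and evaluation takes $\OO(N^3)$ operations per point.
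\end{theorem}

\begin{proof}
Property $(\mathrm S_0)$ is trivial. Assume $(\mathrm S_j)$ for all $j<k$, and write $\Phi=\Phi_{<k}$. By Lemma~\ref{lem:evalgeneral}, $Q=\Phi(X)+\OB(u)$, so Lemma~\ref{lem:step} applies. In particular $(\Phi,\Psi)$ is a basis of $\PP_k$, and its value matrix and the pseudoinverse of that matrix are $\OB(1)$.

Define $H_r^\star$ by $y_r\Phi=(\Phi,\Psi)H_r^\star$ for $r\ge1$, and set $H_0^\star=H_0$. Then $H_r^\star=\OB(1)$, and $H_r=H_r^\star+\OB(u)$ by \eqref{eq:LS}. Let $\psi_l$ be the $l$th entry of $(\Phi,\Psi)$, where $N_{k-1}<l\le N_k$. For every admissible $C$,
\begin{equation}\label{eq:res}
 \Phi(x)C(x)-\psi_l(x)e_1^T=(\Phi(x),\Psi(x))\Big(\sum_{r=0}^dH_r^\star C_r-e_le_1^T\Big).
\end{equation}
Write the last factor, as a vector, in the form $Fz-b$. Since $\|\psi_l\|_\Omega\le2\nu$, Lemma~\ref{lem:pencil} provides $z^\star$ with $Fz^\star=b$ and $\|z^\star\|\le Z$. We do not need any lower bound on the singular values of $F$.

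Put $\widetilde F=\left[\begin{smallmatrix}F\\ \tau I\end{smallmatrix}\right]$ and $\widetilde b=\left[\begin{smallmatrix}b\\0\end{smallmatrix}\right]$. By backward stability, the vector $z$ computed in Step~3 exactly minimizes
\[
 \|(\widetilde F+\Delta)z-(\widetilde b+\eta)\|,\qquad \Delta,\ \eta=\OB(u).
\]
For small $u$ we have $\|\Delta\|,\|\eta\|\le\tau/2$. In particular $\widetilde F+\Delta$ has full column rank. Comparing $z$ with $z^\star$ gives
\[
 \|\widetilde Fz-\widetilde b\|\le\tau\|z^\star\|+\frac\tau2(\|z^\star\|+1)+\frac\tau2(\|z\|+1)\le\frac\tau2\,(3Z+2+\|z\|).
\]
The left side is at least $\tau\|z\|$. It follows that
\[
 \|z\|\le3Z+2\le5Z,\qquad \|Fz-b\|\le5Z\tau .
\]
Thus $\|C^{(l)}\|\le8Z$, which is the first bound in \eqref{eq:Sk}.

By \eqref{eq:res}, the row $\rho(x)=\Phi(x)C^{(l)}(x)-\psi_l(x)e_1^T$ is $\OB(\tau)$ on $\Omega$. Hence
\[
 \phi_l=\psi_l+\rho\,\Phi^T=\psi_l+\OB(\tau),\qquad \Phi(x)C^{(l)}(x)-\phi_l(x)e_1^T=\OB(\tau).
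\]
For small $u$ this gives the second bound in \eqref{eq:Sk}. With Lemma~\ref{lem:step}, it also shows that the new block row and column of $G-I$ are $\OB(\tau)$.

All these estimates were derived from $(\mathrm S_{k-1})$ alone, so their exponents are the same at every degree. Summing over the degrees gives $\|G-I\|=\OB(\tau)\le\frac12$, under one smallness condition on $u$. Admissibility ensures that $\phi_l\in\PP_k$, so the extended family is a graded basis. This proves $(\mathrm S_k)$, and Lemma~\ref{lem:evalgeneral} gives the second assertion.

The matrix in Step~3 has $\OO(N^2)$ rows and columns and does not depend on $l$. So this step costs $\OO(N^6)$ operations per degree. Each quadratic form \eqref{eq:quad} costs $\OO(N^2)$ operations per point, and all remaining work is $\OO(MN^3)$.
\end{proof}

\begin{remark}\textbf{(Orthonormality)}
The parameter $\tau$ affects the Gram matrix but not the order of the evaluation error. If a basis that is orthonormal up to $\OB(u)$ is wanted, compute the triangular factor $R$ in a QR factorization of $Q/\sqrt M$ and use $\Phi R^{-1}$. Since $R$ is well conditioned, this basis can also be evaluated with error $\OB(u)$.
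\end{remark}

\section{Convergence and Optimal Precision}\label{sec:optimal}

\subsection{Error of the Computed Approximant}

After running either algorithm, compute $a=Q\backslash f(X)$. At a point $x$, evaluate the basis by its recurrence, and let $\widetilde p(x)$ be the computed product of these values with $a$.

\begin{corollary}\label{cor:LS}
Under the hypotheses of Theorem~\ref{thm:convex} or Theorem~\ref{thm:general}, with $c$ enlarged if necessary, \eqref{eq:main} holds for every bounded $f:\Omega\to\R$. Consequently,
\[
 \sup_{x\in\Omega}|f(x)-\widetilde p(x)|\le(1+\nu)\inf_{p\in\PP_n}\|f-p\|_\Omega+B^cu\,\|f\|_\Omega .
\]
\end{corollary}

\begin{proof}
Scale so that $\|f\|_\Omega=1$. Since $\Phi$ is an exact basis of $\PP_n$, we have $\LL(f)=\Phi\,\Phi(X)^\dagger f(X)$. By \eqref{eq:LS}, $a=\Phi(X)^\dagger f(X)+\OB(u)$. The row $\Phi(x)$ is computed with error $\OB(u)$, and \eqref{eq:main} follows. The second estimate holds because $\LL$ reproduces $\PP_n$ and $\|\LL(g)\|_\Omega\le\nu\|g\|_M\le\nu\|g\|_\Omega$.
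\end{proof}

\begin{example}\textbf{(Finite Unions of Convex Bodies)}
For such a domain, $\kappa=\OO(n^2)$ \cite{Wilhelmsen}. There are meshes with $M=\OO(N^2)$ points and $\|p\|_\Omega\le2\max_X|p|$ for all $p\in\PP_n$ \cite{CL,ZN}. For these, $\nu\le2\sqrt M$ and $B=\OO(n^{3d+2})$. Corollary~\ref{cor:LS} therefore gives a near-best error bound of the kind proved in \cite{ZN} for the approximant that is actually computed, up to an additional term $n^{\OO(1)}u\|f\|_\Omega$.
\end{example}

\subsection{Necessity of the Markov Condition}

A \emph{polynomial evaluation scheme} is a fixed finite sequence of arithmetic operations on the coordinates of $x$ and on stored constants which, in exact arithmetic, evaluates some polynomial in $\PP_n$ at every $x\in\R^d$. Expansions evaluated by \eqref{eq:VA}, \eqref{eq:euler} or \eqref{eq:quad} are examples.

The error of a scheme for a target $p$ is the supremum of $|\text{output}-p(x)|$ over $x\in\Omega$ and over all rounding errors allowed by the model. Let $\varepsilon_n(\Omega,u)$ be the supremum, over $p\in\PP_n$ with $\|p\|_\Omega\le1$, of the infimum of this error over all schemes. We place $\Omega$ away from the coordinate hyperplanes so that relative and absolute errors in the coordinates are comparable.

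\begin{theorem}\textbf{(The Markov Factor Determines the Precision)}\label{thm:optimal}
Let $\Omega\subset[\frac12,1]^d$ be compact with $\kappa=\kappa_n(\Omega)<\infty$. There is $c=c(d)$ such that
\[
 \varepsilon_n(\Omega,u)\ge\tfrac12\min\{1,\sqrt\kappa\,u\}\quad\text{for all }u>0,\qquad
 \varepsilon_n(\Omega,u)\le\kappa^cu\quad\text{for }u\le\kappa^{-c}.
\]
The upper bound is attained by schemes with $\OO(N^3)$ operations.
\end{theorem}

\begin{proof}
Let $I$ be the smallest interval containing the first coordinates of the points of $\Omega$. Its length is positive and at most $\frac12$. The Chebyshev polynomial of $I$, as a function of $y_1$, shows that $\kappa\ge4n^2$.

For the upper bound, let $X$ be a set of Fekete points, that is, $N$ points of $\Omega$ maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $\Omega$, so $\nu\le N$. Since $M=N\le(n+1)^d\le\kappa^d$, we have $B\le\kappa^{2d+1}$. Now apply Corollary~\ref{cor:LS} to $f=p$, using Algorithm~\ref{alg:general}.

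For the lower bound, choose $p$, $r$ and $x\in\Omega$ with $\|p\|_\Omega=1$ and $|\partial_rp(x)|=\kappa$. Suppose a scheme has error $\epsilon\le\frac12$ for $p$ and evaluates $q\in\PP_n$ in exact arithmetic. Taking all rounding errors to be zero gives $\|p-q\|_\Omega\le\epsilon$. Hence $|\partial_rq(x)|\ge\kappa/2$.

Now allow an error only in reading $x_r$. Since $x_r\ge\frac12$,
\[
 |q(x+se_r)-p(x)|\le\epsilon\qquad(|s|\le u/2).
\]
Bernstein's inequality at the midpoint of this interval gives $|\partial_rq(x)|\le2n\epsilon/u$. Therefore $\epsilon\ge\kappa u/(4n)\ge\frac12\sqrt\kappa\,u$.
\end{proof}

Thus the number of bits $\log_2(1/u)$ needed to achieve $\varepsilon_n\le\frac14$ lies between $\frac12\log_2\kappa_n(\Omega)$ and $(c+1)\log_2\kappa_n(\Omega)$. It is $\OO(\log n)$ if and only if $\Omega$ satisfies a Markov inequality $\kappa_n(\Omega)\le Kn^m$ for some $K$ and $m$. This class includes closures of bounded Lipschitz domains and of domains with polynomial cusps \cite{PP}. In contrast, on the convex bodies of Theorem~\ref{thm:unstable} with $w>w_0$, V+A needs a number of bits that grows at least linearly in $n$.

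\section{Conclusions and Future Work}

A nearly orthonormal matrix $Q$ does not make multivariate V+A stable. Stability can be recovered by choosing the recurrence carefully and recomputing the basis from it at each degree. For total degree spaces this reduces the amplification of rounding errors to a polynomial in the Markov factor, the norming constant and the number of samples. On convex bodies it does so without increasing the order of the cost.

Three questions remain. The first is whether the cost $\OO(MN^2)$ can be reached on non-convex domains, where our algorithm is much more expensive. The second is the actual size of the errors. Our exponents come from combining worst-case bounds, and both sharper estimates and experiments are needed to judge the methods in double precision. The third concerns hyperbolic cross and other downward closed spaces. The proof of Lemma~\ref{lem:inverse} applies to graded bases of these spaces, but we do not have an analogue of Lemma~\ref{lem:step} with which to construct them.

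{\small
\begin{thebibliography}{99}

\bibitem{AC} B.~Adcock and J.~M. Cardenas. Near-optimal sampling strategies for multivariate function approximation on general domains. \emph{SIAM J. Math. Data Sci.}, 2:607--630, 2020.

\bibitem{AH} B.~Adcock and D.~Huybrechs. Approximating smooth, multivariate functions on irregular domains. \emph{Forum Math. Sigma}, 8:e26, 2020.

\bibitem{Austin} A.~P. Austin, M.~Krishnamoorthy, S.~Leyffer, S.~Mrenna, J.~M\"uller and H.~Schulz. Practical algorithms for multivariate rational approximation. \emph{Comput. Phys. Commun.}, 261:107663, 2021.

\bibitem{BNT} P.~D. Brubeck, Y.~Nakatsukasa and L.~N. Trefethen. Vandermonde with Arnoldi. \emph{SIAM Rev.}, 63:405--415, 2021.

\bibitem{CL} J.-P. Calvi and N.~Levenberg. Uniform approximation by discrete least squares polynomials. \emph{J. Approx. Theory}, 152:82--100, 2008.

\bibitem{DDHK} J.~Demmel, I.~Dumitriu, O.~Holtz and P.~Koev. Accurate and efficient expression evaluation and linear algebra. \emph{Acta Numer.}, 17:87--145, 2008.

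\bibitem{DX} C.~F. Dunkl and Y.~Xu. \emph{Orthogonal Polynomials of Several Variables}. Cambridge University Press, 2nd edition, 2014.

\bibitem{GVL} G.~H. Golub and C.~F. Van Loan. \emph{Matrix Computations}. Johns Hopkins University Press, 4th edition, 2013.

\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, 2nd edition, 2002.

\bibitem{Hokanson} J.~M. Hokanson. Multivariate rational approximation using a stabilized Sanathanan--Koerner iteration. arXiv:2009.10803, 2020.

\bibitem{LN} Z.~Liu and A.~Narayan. A Stieltjes algorithm for generating multivariate orthogonal polynomials. arXiv:2202.04843, 2022.

\bibitem{Migliorati} G.~Migliorati. Multivariate approximation of functions on irregular domains by weighted least-squares methods. \emph{IMA J. Numer. Anal.}, 41:1293--1317, 2021.

\bibitem{NZZ} Q.~Niu, H.~Zhang and Y.~Zhou. Confluent Vandermonde with Arnoldi. arXiv:2207.01852, 2022.

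\bibitem{PP} W.~Paw{\l}ucki and W.~Ple\'sniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. \emph{Math. Ann.}, 275:467--480, 1986.

\bibitem{Rudin} W.~Rudin. \emph{Function Theory in the Unit Ball of $\C^n$}. Springer, 1980.

\bibitem{Skoda} H.~Skoda. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 5:545--579, 1972.

\bibitem{Wilhelmsen} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11:216--220, 1974.

\bibitem{ZSL} L.-H. Zhang, Y.~Su and R.-C. Li. Accurate polynomial fitting and evaluation via Arnoldi. \emph{Numer. Algebra Control Optim.}, 14, 2024.

\bibitem{ZZYW} L.-H. Zhang, Y.-N. Zhang, L.~Yang and Y.~Wu. Multivariate confluent Vandermonde with G-Arnoldi and applications. arXiv:2404.09266, 2024.

\bibitem{ZN} W.~Zhu and Y.~Nakatsukasa. Convergence and near-optimal sampling for multivariate function approximations in irregular domains via Vandermonde with Arnoldi. arXiv:2301.12241, 2023.

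\end{thebibliography}
}

\end{document}
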